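# Regularized Tseng methods for hierarchical variational inequality problems on curved Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized Tseng method of Ansari, Babu and Uddin for a variational inequality with vector field $F$ over the zero set of a sum $A+B$ of monotone vector fields on a finite-dimensional Hadamard manifold. We assume that $A$ has everywhere defined resolvents, that $B$ is Lipschitz continuous on bounded sets, and that $F$ is continuous and strongly monotone (a weaker condition suffices). The regularization parameters need only be vanishing and nonsummable. We prove that a restarted form of the method converges from every initial point on every such manifold. It uses no curvature bound or Lipschitz constant, and it coincides with the original method after finitely many iterations. If the curvature lies in $[-b^2,-a^2]$ with $a>0$, $B$ is $L$-Lipschitz, and $F$ is strongly monotone with linear growth, a normalized form converges without restarts for every stepsize $\lambda$ with $\lambda L<\sqrt{a/b}$. In general some modification is necessary: for arbitrarily small $\lambda L$, we construct a four-dimensional example that satisfies all hypotheses of the original convergence theorems and in which the iterates stay away from the solution.

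**Mathematics Subject Classification** 49J40 · 47H05 · 47J22 · 53C21

## 1 Introduction

Variational inequalities on Hadamard manifolds were introduced by Németh [17], and inclusions for monotone vector fields were studied by Li et al. [14]. Let $\mathbb M$ be a Hadamard manifold, $A$ a set-valued monotone vector field and $B$ a single-valued monotone vector field. The variational inclusion problem is:

$$\text{Find } x\in\mathbb M \text{ such that } \mathbf 0\in A(x)+B(x).\tag{1}$$

Its solution set $\mathbb S$ is assumed to be nonempty. For a further vector field $F$, the hierarchical variational inequality problem (in short, HVIP) is:

$$\text{Find } \bar x\in\mathbb S \text{ such that } \langle F(\bar x),\exp_{\bar x}^{-1}x\rangle\ge 0,\quad\forall x\in\mathbb S.\tag{2}$$

We denote its solution set by $\Gamma$.

In Hilbert spaces, Hieu et al. [10] solved (2) by combining regularization with Tseng's splitting [21]. Recently, Dvurechensky et al. [8] and Boţ et al. [4] obtained rates for related extragradient methods. Their weak convergence theorems require a sharpness or Attouch–Czarnecki condition on the lower level.

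On Hadamard manifolds, viscosity methods treat upper levels generated by contraction-type mappings [2, 9]. For single-level problems, the extragradient methods of Zhang et al. [22] and Hu et al. [11] use stepsizes that depend on bounds for the curvature and the diameter. The hybrid proximal method of Louzeiro et al. [16] for convex minimization permits a fixed relative error when certain separating sets are convex. Khammahawong et al. [12] proposed a Tseng method for (1).

Ansari, Babu and Uddin [1] extended the method of [10] to manifolds. Their Theorems 4.3 and 4.6 assert convergence to the solution of (2) under the following hypotheses:

- $A$ is maximal monotone with full domain;
- $B$ is monotone and Lipschitz continuous;
- $F$ is strongly monotone and Lipschitz continuous;
- $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $|\alpha_{n+1}-\alpha_n|/\alpha_n^2\to0$.

The proofs use [1, Remark 2.8]. Applied to a vector and its negative, that remark gives $\exp_x^{-1}z=\exp_x^{-1}y+P_{x,y}\exp_y^{-1}z$. Then $\exp_x$ is an isometry, so $\mathbb M$ is Euclidean. Rigidity of this kind was pointed out by Kristály et al. [13]. Thus [1] leaves the curved case undecided.

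We prove the following results. In the first three, $A$ need not have full domain, $B$ need only be Lipschitz on bounded sets, $F$ need not be Lipschitz, and no condition on $\alpha_{n+1}-\alpha_n$ is imposed. In the first two, strong monotonicity is relaxed to condition (A3) of Sect. 3.

1. For Tseng's full range of stepsizes, the iterates of [1] approach $\Gamma$ if and only if they have a cluster point in $\mathbb S$ (Theorem 4.2).
2. A restarted method approaches $\Gamma$ on every Hadamard manifold and restarts only finitely often (Theorem 4.4). This is our main convergence theorem. It requires no error bound.
3. For curvature in $[-b^2,-a^2]$ and strongly monotone $F$ of linear growth, normalizing $F$ makes restarts unnecessary whenever Tseng's tolerance is below $\sqrt{a/b}$ (Theorem 4.7). On hyperbolic space this is the full Euclidean range.
4. Theorems 4.3 and 4.6 of [1] are false as stated, and no universal reduction of the stepsize bound repairs them (Theorem 5.1).

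Section 2 collects the geometric tools. Section 3 analyzes one regularized step. Section 4 contains the algorithms and their convergence analysis, and Sect. 5 gives the counterexample.

## 2 Tools from manifolds and preliminary results

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold with distance $d$, and $P_{y,x}$ denotes parallel transport along the geodesic from $x$ to $y$. We refer to [18] for Riemannian geometry. Closed balls are compact and geodesic convex. The function $d(\cdot,z)$ is geodesic convex, and the gradient of $\frac12d^2(\cdot,z)$ at $y$ is $-\exp_y^{-1}z$. For all $x,y,z\in\mathbb M$,

$$d^2(x,z)\ge d^2(y,z)-2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle+d^2(x,y).\tag{3}$$

Equivalently, $\exp_y^{-1}$ is nonexpansive. In particular,

$$\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\ge d^2(y,z)-d(x,z)\,d(y,z).\tag{4}$$

**Theorem 2.1** (Hessian comparison [18]) *Let $\rho=d(\cdot,z)$, $x\ne z$ and $a,b>0$. On the orthogonal complement of $\operatorname{grad}\rho(x)$, we have $\operatorname{Hess}\rho\le b\coth(b\rho)$ if the sectional curvature is at least $-b^2$ along the geodesic from $z$ to $x$. We have $\operatorname{Hess}\rho\ge a\coth(a\rho)$ if it is at most $-a^2$ along that geodesic.*

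**Lemma 2.2** *For every closed ball $D$ there is $k>0$ such that, for all $x,y,z\in D$,*

$$d^2(x,z)\le d^2(y,z)-2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle+\big(1+k\max\{d(x,z),d(y,z)\}\big)d^2(x,y),\tag{5}$$

$$\|P_{x,y}\exp_y^{-1}z-\exp_x^{-1}z\|\le k\,d(x,y).\tag{6}$$

*Proof* The curvature on $D$ has a lower bound $-b^2$. Since $t\coth t\le1+t$, the eigenvalues of $\operatorname{Hess}\frac12\rho^2$ lie in $[1,1+b\rho]$. Along the geodesic from $y$ to $x$, the function $\rho$ is bounded by the larger of its endpoint values. Integrating twice gives (5), and integrating once gives (6). $\square$

We also need two facts about real sequences.

**Lemma 2.3** *Let $a_n\ge0$.*

(a) *Suppose that for every $\epsilon>0$ there are $t_n\ge0$ with $\sum t_n=\infty$ such that $a_{n+1}\le\max\{a_n-t_n,\epsilon\}$ for all large $n$. Then $a_n\to0$.*

(b) (Chung [6]) *If $0<p<1$, $c,C>0$ and $a_{n+1}\le(1-cn^{-p})a_n+Cn^{-2p}$ for all large $n$, then $a_n=O(n^{-p})$.*

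*Proof of* (a) Since $\sum t_n=\infty$, there are arbitrarily large $n$ with $a_n\le\epsilon$. For large $n$, this inequality passes from $n$ to $n+1$. $\square$

## 3 Regularized variational inclusion steps

A vector field $A$ is monotone if

$$\langle a,\exp_x^{-1}y\rangle+\langle a',\exp_y^{-1}x\rangle\le0,\qquad\forall a\in A(x),\ a'\in A(y).$$

It is $\sigma$-strongly monotone if the right side can be replaced by $-\sigma d^2(x,y)$ with $\sigma>0$. A single-valued field $B$ is $L$-Lipschitz on a set if $\|P_{y,x}B(x)-B(y)\|\le L\,d(x,y)$ on that set.

The resolvent $J_t^A$ is defined by $y\in J_t^A(x)\iff\exp_y^{-1}x\in tA(y)$. For monotone $A$, it is single-valued and nonexpansive on its domain [15]. We use the following assumptions.

- **(A1)** $A$ is monotone, and $J_t^A$ is defined on all of $\mathbb M$ for every $t>0$.
- **(A2)** $B$ is monotone and Lipschitz on bounded sets, and $\mathbb S\ne\emptyset$.
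- **(A3)** $F$ is continuous, $\Gamma$ is nonempty and compact, and $\langle F(x),\exp_x^{-1}z\rangle<0$ for all $x\in\mathbb S\setminus\Gamma$ and $z\in\Gamma$.

Condition (A1) holds for maximal monotone fields with full domain [15]. It also holds for subdifferentials of proper lower semicontinuous convex functions, since their proximal mappings are everywhere defined [3]. It implies that the graph of $A$ is closed, because $a\in A(y)$ is equivalent to $y=J_1^A(\exp_ya)$.

**Lemma 3.1** *Let $A$ satisfy* (A1), *let $A(p)\neq\emptyset$, and let $V$ be a continuous vector field such that*

$$\frac{\langle V(y),-\exp_y^{-1}p\rangle}{d(y,p)}\to+\infty\quad\text{as } d(y,p)\to\infty.$$

*Then $A+V$ has a zero.*

*Proof* Take $a\in A(p)$. Choose $R>1$ such that the quotient is at least $\|a\|+1$ whenever $d(y,p)\ge R-1$. Put $G(y)=J_t^A(\exp_y(-tV(y)))$. Since $p=J_t^A(\exp_p ta)$,

$$d(G(y),p)\le d(\exp_y(-tV(y)),p)+t\|a\|.$$

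For small $t>0$, the right side is at most $R$ whenever $d(y,p)\le R$. For $d(y,p)\le R-1$, this follows from the boundedness of $V$ on the ball. On the remaining compact annulus, it follows from the first-order expansion of $d(\cdot,p)$. By Brouwer's theorem $G$ has a fixed point $y$, and then $-V(y)\in A(y)$. $\square$

*Remark 3.2* Assume (A1) and (A2). By (4), Lemma 3.1 applies to $V(y)=B(y)-t^{-1}\exp_y^{-1}x$. Hence $A+B$ satisfies (A1), and $\mathbb S$ is closed and convex, being the fixed point set of a nonexpansive mapping [3]. Condition (A3) then holds in each of the following cases.

(a) *$F$ is continuous and $\sigma$-strongly monotone.* Lemma 3.1, applied to $F$ and the normal cone of $\mathbb S$, gives a point $\bar x\in\Gamma$. For $x\in\mathbb S$ we have $\langle F(x),\exp_x^{-1}\bar x\rangle\le-\sigma d^2(x,\bar x)$. Thus $\Gamma=\{\bar x\}$ and (A3) holds.

(b) *$F=\operatorname{grad}f$, where $f$ is convex and $C^1$ and has a nonempty bounded set of minimizers on $\mathbb S$.* This set is $\Gamma$, and $\langle F(x),\exp_x^{-1}z\rangle\le f(z)-f(x)$.

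In particular, the hypotheses of [1] imply (A1)–(A3).

For the rest of this section we assume (A1)–(A3).

**Definition 3.3** A *step* from $x$ with parameters $\lambda>0$ and $\beta\ge0$ consists of points $y$ and $x^+$ such that

$$\mathbf 0\in A(y)+P_{y,x}\big(B(x)+\beta F(x)\big)-\frac1\lambda\exp_y^{-1}x,\qquad x^+=\exp_y\big(\lambda(P_{y,x}B(x)-B(y))\big).\tag{7}$$

We write $u=\exp_y^{-1}x$ and $v=\exp_y^{-1}x^+$. For $\nu\in(0,1)$, the step is *$\nu$-admissible* if $\|v\|\le\nu\|u\|$.

This is the step of [1], and admissibility is Tseng's test [21]. A step always exists by Lemma 3.1 and (4). We do not need uniqueness: all results below hold for every choice of $y$. As in the relative-error interpretation of Solodov and Svaiter [20], relation (7) gives

$$u-v=\lambda\big(w+\beta P_{y,x}F(x)\big),\qquad w\in(A+B)(y),\qquad\langle w,\exp_y^{-1}z\rangle\le0\quad\forall z\in\mathbb S.\tag{8}$$

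Define the continuous functions

$$\delta(x)=d(x,\mathbb S),\qquad\gamma(x)=d(x,\Gamma),\qquad\psi(x)=\min_{z\in\Gamma}\langle F(x),-\exp_x^{-1}z\rangle.$$

By (A3), $\psi>0$ on $\mathbb S\setminus\Gamma$.

**Lemma 3.4** *Let $K\subset\mathbb M$ be bounded and $\bar\lambda>0$. There is a closed ball $D\supset K$ with the following properties, for all steps with $x\in K$, $\lambda\le\bar\lambda$ and $\beta\le1$.*

(a) *$D$ contains $y$, $x^+$, and the points of $\mathbb S$ and of $\Gamma$ nearest to $x$.*

(b) *For $z\in\mathbb S\cap D$ and $\rho=\max\{d(y,z),d(x^+,z)\}$, with $k$ from Lemma 2.2,*

$$d^2(x^+,z)\le d^2(x,z)-\|u\|^2+(1+k\rho)\|v\|^2+2\lambda\beta\langle P_{y,x}F(x),\exp_y^{-1}z\rangle.\tag{9}$$

(c) *For every $\epsilon>0$, the norm $\|w\|$ is bounded away from zero over those steps with $\delta(y)\ge\epsilon$.*

*Proof* Fix $z\in\mathbb S$. Since $-B(z)\in A(z)$, the monotonicity of $A$ gives

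$$\langle u,\exp_y^{-1}z\rangle\le\lambda\big(\|B(z)\|+\|B(x)\|+\beta\|F(x)\|\big)d(y,z).$$

By (4), $d(y,z)$ is uniformly bounded. Hence so is $\|v\|$, and (a) follows.

For (b), apply (5) to $x^+,y,z$, subtract (3), and use (8). Part (c) holds because $D$ is compact and the graph of $A+B$ is closed. $\square$

The factor $1+k\rho$ in (9) can be large when $z\in\Gamma$ is far from $x$. It is close to $1$ when $x$ is near $\mathbb S$ and $z$ is the nearest point of $\mathbb S$. We therefore use the decrease of $\delta^2$ to absorb the curvature error in $\gamma^2$.

**Lemma 3.5** *Let $K$ be compact, $\nu\in(0,1)$ and $0<\underline\lambda\le\bar\lambda$. There are $c,C,N,\eta>0$ such that, with $\Phi=\gamma^2+N\delta^2$, every $\nu$-admissible step with $x\in K$, $\lambda\in[\underline\lambda,\bar\lambda]$, $\delta(x)\le\eta$ and $\beta\le\eta$ satisfies*

$$\delta^2(x^+)\le\delta^2(x)-c\|u\|^2+C\beta(\delta(x)+\beta),\tag{10}$$

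$$\Phi(x^+)\le\Phi(x)-2\lambda\beta\,\psi(x)+C\beta(\delta(x)+\beta).\tag{11}$$

*Moreover, for every $\epsilon>0$ there are $c_\epsilon>0$ and $\eta_\epsilon\in(0,\eta]$ such that these steps satisfy*

$$\delta^2(x^+)\le\max\{\delta^2(x)-c_\epsilon,\ \epsilon\}\quad\text{if }\beta\le\eta_\epsilon,\tag{12}$$

$$\Phi(x^+)\le\max\{\Phi(x)-c_\epsilon\beta,\ \epsilon\}\quad\text{if }\beta\le\eta_\epsilon\text{ and }\delta(x)\le\eta_\epsilon.\tag{13}$$

*Proof* We take $\eta\le1$ and use Lemma 3.4. The constant $C$ may change from line to line, but does not depend on the step.

Let $z\in\mathbb S$ be nearest to $x$. By (8), $\langle u,\exp_y^{-1}z\rangle\le(\nu\|u\|+C\beta)d(y,z)$. Hence (3) gives

$$\delta^2(x)\ge(1-\nu)\big(d^2(y,z)+\|u\|^2\big)-C\beta\,d(y,z).$$

It follows that $\rho\le d(y,z)+\|u\|\le C(\delta(x)+\beta)$. Put $c=(1-\nu^2)/2$, and choose $\eta$ so small that $(1+k\rho)\nu^2\le1-c$. Then (9) gives (10).

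Now let $z\in\Gamma$ be nearest to $x$. By (6),

$$\langle P_{y,x}F(x),\exp_y^{-1}z\rangle\le-\psi(x)+C\|u\|.$$

Since $\rho$ is bounded, (9) yields a constant $C_1>0$ such that

$$\gamma^2(x^+)\le\gamma^2(x)-2\lambda\beta\psi(x)+C_1\|u\|^2+C\beta^2.$$

Adding $N=C_1/c$ times (10) proves (11).

We turn to (12). If $\delta^2(x)\le\epsilon/2$, then (10) gives $\delta^2(x^+)\le\epsilon$ for small $\beta$. Otherwise, at least one of $\|u\|$ and $\delta(y)$ exceeds $\frac12\sqrt{\epsilon/2}$. In the second case, we use Lemma 3.4(c) and

$$2\|u\|\ge\|u-v\|\ge\lambda\big(\|w\|-\beta\|F(x)\|\big).$$

In both cases $\|u\|$ has a positive lower bound for small $\beta$. Thus (12) follows from (10).

Finally, if $\Phi(x)\le\epsilon/2$, then (11) gives $\Phi(x^+)\le\epsilon$ for small $\beta$. The compact set $\{x\in K:\Phi(x)\ge\epsilon/2\}$ is disjoint from $\Gamma$, so $\psi$ is positive on its intersection with $\mathbb S$. By compactness, $\psi$ has a positive lower bound on the part of this set where $\delta$ is sufficiently small. After decreasing $\eta_\epsilon$ and $c_\epsilon$, we obtain (13) from (11). $\square$

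**Lemma 3.6** *In Lemma 3.5, let $K=\{\gamma\le R+1\}$ with $R>0$. There are $\eta'\in(0,\eta]$ and a set $U$ with*

$$\{\gamma\le R,\ \delta\le\eta'\}\subset U\subset K\cap\{\delta\le\eta\}$$

*such that every $\nu$-admissible step with $x\in U$, $\lambda\in[\underline\lambda,\bar\lambda]$ and $\beta\le\eta'$ has $x^+\in U$.*

*Proof* Put

$$\theta=\min\{\eta_1,N^{-1/2}\},\qquad\eta'=\min\{\theta,\eta_{\theta^2}\},\qquad U=\{\Phi\le(R+1)^2,\ \delta\le\theta\}.$$

The inclusions follow from the definition of $\Phi$. Invariance follows from (12) with $\epsilon=\theta^2$ and (13) with $\epsilon=1$. $\square$

## 4 Regularized iterative methods and their convergence

We first consider the method of [1].

**Algorithm 1** [Regularized Tseng method]

*Initialization:* Choose $x_0\in\mathbb M$.

*Iterative step:* Compute a step $(y_n,x_{n+1})$ from $x_n$ with parameters $(\lambda_n,\alpha_n)$.

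We write $u_n,v_n,w_n$ for the corresponding vectors in (8), and use the following conditions.

- **(H1)** There are $0<\underline\lambda\le\bar\lambda$ and $\nu\in(0,1)$ such that, for all large $n$, $\lambda_n\in[\underline\lambda,\bar\lambda]$ and the $n$th step is $\nu$-admissible.
- **(H2)** $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

*Remark 4.1* Let $B$ be $L$-Lipschitz. Then (H1) holds if $\lambda_n\in[\underline\lambda,\bar\lambda]\subset(0,1/L)$. It also holds for the adaptive rule of [1, Algorithm 2]. Indeed, by [1, Lemma 4.5], those stepsizes converge to a positive limit and satisfy $\|v_n\|\le\nu_0(\lambda_n/\lambda_{n+1})\|u_n\|$ with a fixed $\nu_0<1$.

The next proof adapts the familiar two-case argument for slowly vanishing regularization, as in Solodov [19], to the function $\Phi$.

**Theorem 4.2** *Assume* (A1)–(A3), (H1) *and* (H2). *Let $\{x_n\}$ follow Algorithm 1 from some index on. The following are equivalent:*

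(a) *$d(x_n,\Gamma)\to0$;*

(b) *$\{x_n\}$ has a cluster point in $\mathbb S$;*

(c) *$\{x_n\}$ has a bounded subsequence along which $d(x_n,y_n)\to0$.*

*Suppose that these conditions hold and that $\alpha_n=\alpha_0(n+1)^{-p}$. Then:*

(i) *If $p=1$, then $\min_{n\le i\le2n}\operatorname{dist}(\mathbf 0,(A+B)(y_i))=o(n^{-1/2})$.*

(ii) *Let $0<p<1$, and let $F$ be strongly monotone, so that $\Gamma=\{\bar x\}$. Suppose there is $\mu>0$ such that $d(y,\mathbb S)\le\mu\|w\|$ for all $y$ near $\bar x$ and all $w\in(A+B)(y)$. Then $d(x_n,\mathbb S)=O(n^{-p})$ and $d(x_n,\bar x)=O(n^{-p/2})$.*

*Proof* If (a) holds, the sequence is bounded and $\delta(x_n)\to0$. Then (10) gives $\|u_n\|\to0$, so (c) holds.

If (c) holds, (8) gives $\|w_n\|\to0$ along the subsequence. Lemma 3.4(c) then gives (b).

Assume (b), and choose $R$ larger than the distance from the cluster point to $\Gamma$. The set $U$ of Lemma 3.6 contains $x_n$ for arbitrarily large $n$, and hence for all large $n$. By (12) and Lemma 2.3(a), $\delta(x_n)\to0$. Therefore, for each $\epsilon>0$, inequality (13) applies for all large $n$. Lemma 2.3(a) with $t_n=c_\epsilon\alpha_n$ gives $\Phi(x_n)\to0$. This proves (a).

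For the rates, note that (8) gives $\|w_n\|\le C(\|u_n\|+\alpha_n)$. If $p=1$, summing (10) yields

$$c\sum_{i=n}^{2n}\|u_i\|^2\le\delta^2(x_n)+C\sum_{i=n}^{2n}\alpha_i(\delta(x_i)+\alpha_i)=o(1),$$

and (i) follows.

In (ii), $y_n\to\bar x$. Hence, for large $n$,

$$\delta(x_n)\le\|u_n\|+\mu\|w_n\|\le C(\|u_n\|+\alpha_n).$$

By (10) and Young's inequality, $\delta^2(x_{n+1})\le(1-c')\delta^2(x_n)+C\alpha_n^2$ for some $c'\in(0,1)$. Since $\alpha_{n+1}/\alpha_n\to1$, we obtain $\delta(x_n)=O(\alpha_n)$.

Strong monotonicity, (2) and the nonexpansiveness of $\exp_{\bar x}^{-1}$ give

$$\psi(x)\ge\sigma\gamma^2(x)+\langle F(\bar x),\exp_{\bar x}^{-1}x\rangle\ge\sigma\gamma^2(x)-\|F(\bar x)\|\delta(x).$$

Thus (11) yields $\Phi(x_{n+1})\le(1-2\sigma\underline\lambda\alpha_n)\Phi(x_n)+C\alpha_n^2$. Lemma 2.3(b) completes the proof. $\square$

*Remark 4.3* In Euclidean space, (c) is automatic if $F$ is continuous, strongly monotone and of linear growth. There, (9) holds globally with $k=0$. Strong monotonicity and Young's inequality give, for large $n$,

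$$d^2(x_{n+1},\bar x)\le(1-\sigma\underline\lambda\alpha_n)d^2(x_n,\bar x)+C\alpha_n-\tfrac12(1-\nu^2)\|u_n\|^2.$$

Hence $\{x_n\}$ is bounded and $\sum_{i\le n}\|u_i\|^2=o(n)$. So Theorem 4.2 contains the flat case of both theorems of [1].

On curved manifolds (c) can fail, as Sect. 5 shows. The next algorithm enforces it. The use of growing thresholds with restarts is borrowed from the expanding truncations of stochastic approximation [5].

**Algorithm 2** [Restarted regularized Tseng method]

*Initialization:* Choose $x_0\in\mathbb M$, $\bar\lambda>0$, $\nu\in(0,1)$ and $\{\alpha_n\}\subset(0,1]$. Set $j=1$, $m=0$ and $\lambda=\bar\lambda$.

*Iterative steps:* Given $x_n$, proceed as follows.

*Step 1.* Compute a step from $x_n$ with parameters $(\lambda,\alpha_n)$. While it is not $\nu$-admissible, halve $\lambda$ and recompute it. Denote the result by $(y_n,x_n^+)$, and put $\lambda_n=\lambda$.

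*Step 2.* Set $x_{n+1}=x_n^+$ if

$$d(x_n^+,x_0)\le j\qquad\text{and}\qquad\sum_{i=m}^nd^2(x_i,y_i)\le j\Big(1+\sum_{i=m}^n\alpha_i\Big).\tag{14}$$

*Step 3 (restart).* If (14) fails, increase $j$ by one. Starting from $x_0$, perform $j^3$ consecutive steps with parameters $(1/j,0)$. Among these, select a step with least $\|u\|$, and let $p_j$ be its initial point. Set $x_{n+1}=p_j$, $m=n+1$ and $\lambda=\bar\lambda$.

**Theorem 4.4** *Let $\mathbb M$ be any finite-dimensional Hadamard manifold, and assume* (A1)–(A3) *and* (H2). *For every $x_0$, $\bar\lambda$ and $\nu$, Algorithm 2 is well defined, performs finitely many restarts and halvings, and satisfies*

$$d(x_n,\Gamma)\to0.$$

*In particular, if $F$ is continuous and strongly monotone, $\{x_n\}$ converges to the unique solution of HVIP* (2). *Assertions* (i) *and* (ii) *of Theorem 4.2 hold for this sequence. If $B$ is $L$-Lipschitz and $\bar\lambda L\le\nu$, then $\lambda_n=\bar\lambda$ for all $n$.*

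*Proof* Let $K$ be bounded. By Lemma 3.4, all trial steps from $K$ lie in a ball, on which $B$ has a Lipschitz constant $L_K>0$. Such a step is $\nu$-admissible if $\lambda L_K\le\nu$. Hence Step 1 terminates, and

$$\lambda_n\ge\lambda_K:=\min\{\bar\lambda,\nu/(2L_K)\}\quad\text{whenever }x_m,\dots,x_n\in K.\tag{15}$$

The same observation proves the last assertion of the theorem.

Suppose that there are infinitely many restarts. Fix $z\in\Gamma$ and $R>d(x_0,z)$, and apply Lemma 3.4 to the ball of radius $R$ about $z$, with stepsizes at most $1$. Steps from this ball with parameters $(1/j,0)$ satisfy $\|v\|\le(C/j)\|u\|$. For large $j$, they therefore satisfy $\|v\|\le\|u\|$ and, by (9),

$$d^2(x^+,z)\le d^2(x,z)-\tfrac12\|u\|^2.$$

So the iterates in Step 3 remain in this ball, and the selected step satisfies

$$\|u\|^2\le2R^2j^{-3},\qquad\|w\|=j\|u-v\|\le2\sqrt2\,Rj^{-1/2}.$$

Thus $\gamma(p_j)\le R$ for large $j$, and $\delta(p_j)\to0$ by Lemma 3.4(c).

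Apply Lemma 3.6 with this $R$, with $K=\{\gamma\le R+1\}$ and with $\underline\lambda=\lambda_K$. For large $j$, we have $p_j\in U$ and $\alpha_n\le\eta'$ for all $n\ge m$, since $m\ge j-1$. By (15) and induction, $x_n$ and $x_n^+$ lie in $U$ for all $n\ge m$, up to and including the next failure of (14). For these $n$, summing (10) gives

$$\sum_{i=m}^nd^2(x_i,y_i)\le C\Big(1+\sum_{i=m}^n\alpha_i\Big).$$

Neither $C$ nor the bounded set $U$ depends on $j$. Hence (14) cannot fail once $j$ is large, a contradiction.

After the last restart, (14) holds with fixed $j$ and $m$. Its first inequality shows that $\{x_n\}$ is bounded. By (15), there are finitely many halvings and (H1) holds. Its second inequality, together with $\alpha_n\to0$, gives $\sum_{i=m}^nd^2(x_i,y_i)=o(n)$. Thus Theorem 4.2(c) holds, and the remaining assertions follow. $\square$

We next show that restarts can be avoided under pinched negative curvature. In this setting it is essential to drop the global Lipschitz condition on $F$.

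*Remark 4.5* On hyperbolic space of dimension at least two and curvature $-1$, no vector field is both Lipschitz continuous and strongly monotone. Indeed, transport $F(x)$ around an equilateral triangle of side $1$ with vertex $x$, lying in a totally geodesic plane tangent to $F(x)$. This rotates $F(x)$ through the area $\omega\in(0,\pi)$ of the triangle. If $F$ is $L$-Lipschitz, then $2\sin(\omega/2)\|F(x)\|\le3L$, whereas a strongly monotone field is unbounded. For gradient fields, this holonomy argument appears in [7, Proposition 51], where it is credited to Petrunin.

**Lemma 4.6** *Let the sectional curvature lie in $[-b^2,-a^2]$, where $0<a\le b$, and let $\nu^2<a/b$. Fix $z\in\mathbb M$, and put $\ell=\log\cosh(a\,d(\cdot,z))$ and $c_0=a^2-ab\nu^2$. For $u,v\in T_y\mathbb M$ with $\|v\|\le\nu\|u\|$, there is a number $I\ge e^{-2a\|u\|}$ such that*

$$\ell(\exp_yu)-\ell(\exp_yv)\ge I\left(\langle\operatorname{grad}\ell(y),u-v\rangle+\frac{c_0\|u\|^2}{50(1+2a\|u\|)}\right).\tag{16}$$

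*Proof* The function $e^\ell$ is smooth. By Theorem 2.1 and $\coth(b\rho)\le\coth(a\rho)$, its Hessian lies between $a^2e^\ell$ and $ab\,e^\ell$. Hence, for every tangent vector $\xi$,

$$a^2\|\xi\|^2\le\operatorname{Hess}\ell(\xi,\xi)+\langle\operatorname{grad}\ell,\xi\rangle^2\le ab\|\xi\|^2,\qquad\|\operatorname{grad}\ell\|\le a.\tag{17}$$

Let $p(t)$ and $q(t)$ be the derivatives of $\ell(\exp_ytu)$ and $\ell(\exp_ytv)$. By (17), the difference $h=p-q$ satisfies

$$h'\ge c_0\|u\|^2-(p+q)h,\qquad|p+q|\le2a\|u\|.$$

With $\mu(t)=\exp\int_0^t(p+q)$, this gives

$$h(t)\ge\frac1{\mu(t)}\Big(h(0)+c_0\|u\|^2\int_0^t\mu\Big).\tag{18}$$

Put $I=\int_0^1\mu^{-1}\ge e^{-2a\|u\|}$ and $t_0=1/(2+4a\|u\|)$. On $[0,2t_0]$ we have $e^{-1}\le\mu\le e$. Therefore $\int_0^t\mu\ge t_0/e$ for $t\ge t_0$, and $I\le(1+e^2)\int_{t_0}^1\mu^{-1}$. Integrating (18) over $[0,1]$ and using $2e(1+e^2)<50$ proves (16). $\square$

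**Theorem 4.7** *Let the sectional curvature of $\mathbb M$ lie in $[-b^2,-a^2]$, where $0<a\le b$, and let $0<\nu<\sqrt{a/b}$. Assume* (A1), (A2) *and* (H2). *Let $F$ be continuous and strongly monotone, with $\|F(x)\|\le C(1+d(x,x_0))$. Run Algorithm 1 with $\alpha_n$ replaced by*

$$\beta_n=\alpha_n/\max\{1,\|F(x_n)\|\}.$$

*Suppose that the stepsizes either satisfy* (H1) *with this $\nu$, or are chosen by the halving rule in Step 1 of Algorithm 2. Then $\{x_n\}$ converges to the solution $\bar x$ of HVIP* (2).

*Proof* Use Lemma 4.6 with $z=\bar x$. Since $\operatorname{grad}\ell(y)$ is a nonnegative multiple of $-\exp_y^{-1}\bar x$, relation (8) gives

$$h_n:=\langle\operatorname{grad}\ell(y_n),u_n-v_n\rangle\ge\lambda_n\beta_n\langle\operatorname{grad}\ell(y_n),P_{y_n,x_n}F(x_n)\rangle\ge-a\bar\lambda\alpha_n.\tag{19}$$

By (16), for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$,

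$$\|u_n\|\ge\epsilon\quad\Longrightarrow\quad\ell(x_{n+1})\le\ell(x_n)-c_\epsilon e^{-2a\|u_n\|}.\tag{20}$$

With $\rho=d(x,\bar x)$, strong monotonicity gives

$$\langle\operatorname{grad}\ell(x),F(x)\rangle\ge a\tanh(a\rho)\big(\sigma\rho-\|F(\bar x)\|\big).$$

By linear growth, there are $R,\theta>0$ such that the right side is at least $\theta\|F(x)\|$ for $\rho\ge R$. Also, (17) implies $0\le\operatorname{Hess}\ell\le ab$. If $d(x_n,\bar x)\ge R$, the first inequality in (19) therefore yields

$$h_n\ge\lambda_n\beta_n(\theta-ab\|u_n\|)\|F(x_n)\|.$$

Put $\epsilon=\theta/(ab)$. For large $n$, we conclude that $\ell(x_{n+1})\le\ell(x_n)$ if $\|u_n\|\ge\epsilon$ or $d(x_n,\bar x)\ge R$. In the remaining case, $d(x_{n+1},\bar x)\le R+2\epsilon$. Thus $\{x_n\}$ is bounded.

It follows that $\{\beta_n\}$ satisfies (H2), and that $\{\|u_n\|\}$ is bounded by Lemma 3.4. Under the halving rule, (H1) follows from (15). Since $\ell\ge0$, implication (20) forces $\liminf\|u_n\|=0$. Theorem 4.2 completes the proof. $\square$

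For $L$-Lipschitz $B$, Theorem 4.7 allows every constant stepsize with $\lambda L<\sqrt{a/b}$, however far $x_0$ is from the solution. We do not claim that this bound is optimal when $a<b$.

## 5 A counterexample

**Theorem 5.1** *For every $\nu\in(0,1)$ and $\lambda>0$, there are a four-dimensional Hadamard manifold $\mathbb M$ and smooth vector fields $A,B,F$ on $\mathbb M$ with the following properties.*

(a) *$A$ is maximal monotone, $B$ is monotone and $(\nu/\lambda)$-Lipschitz, $F$ is strongly monotone and Lipschitz, and $\mathbb S$ is a single point.*

(b) *There are $\bar\alpha>0$ and a compact set $\Delta$, with nonempty interior and disjoint from $\mathbb S$, such that every step from $x\in\Delta$ with parameters $\lambda$ and $\beta\in[0,\bar\alpha]$ has $x^+\in\Delta$.*

Take $x_0\in\Delta$, $\lambda_n=\lambda$ and $\alpha_n=\bar\alpha(n+1)^{-1/2}$. All hypotheses of [1, Theorem 4.3] hold, but the iterates never leave $\Delta$. With tolerance $\nu$, $\lambda_0=\lambda$ and $q_n=0$, the adaptive rule of [1] keeps $\lambda_n=\lambda$, so [1, Theorem 4.6] fails too. The case $\beta=0$ shows that the unregularized Tseng iteration can also fail.

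The fields $A$ and $B$ will be Killing fields of a metric whose distance spheres have very unequal principal curvatures. We first construct a family of such metrics.

Let $g_0$ be the round metric on $S^3$, and let $E$ be a smooth field of symmetric positive definite endomorphisms of $TS^3$. For $\kappa>0$, put

$$\phi(t)=\int_0^te^{-\kappa/\tau^2}d\tau\quad(t>0),\qquad\phi(t)=0\quad(t\le0).$$

For $\Lambda\ge1$, define a metric on $\mathbb R^4$ in polar coordinates by

$$dr^2+g_r,\qquad g_r(X,Y)=g_0(QX,QY),\qquad Q=rI+\phi(t)E,\qquad t=\Lambda(r-1).\tag{21}$$

It is smooth, and it is Euclidean for $r\le1$.

**Lemma 5.2** *Fix $E$ and $\kappa$. For all sufficiently large $\Lambda$, the following hold.*

(a) *The metric* (21) *makes $\mathbb R^4$ a Hadamard manifold.*

(b) *The field $F=r\partial_r$ is $1$-strongly monotone and Lipschitz.*

(c) *Let $X$ be a Killing field of $g_0$ whose flow preserves $E$, extended linearly to $\mathbb R^4$. Then $X$ is a Killing field of* (21), *and $\nabla_{\partial_r}X=Q^{-1}(I+\Lambda\phi'E)X$. There is $C_X$, independent of $\Lambda$, such that*

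$$|\langle\nabla_YX,Z\rangle|\le C_X\|Y\|\|Z\|\quad(Y,Z\perp\partial_r),\qquad\|\nabla X\|\le\Lambda\max_{S^3}\|EX\|_{g_0}+C_X.$$

*Proof* In this proof, $c$ and $C$ are positive constants independent of $\Lambda$ and $r$. For $t>0$,

$$0<\phi'<1,\qquad\phi''=2\kappa t^{-3}\phi',\qquad0\le t\phi'-\phi=\int_0^t\tau\phi''(\tau)\,d\tau\le C.$$

Also, $\phi(t)\ge\phi(1)t$ for $t\ge1$. For $t\ge0$, we can therefore write $Q/(1+t)=c_1I+c_2E$ with $c_1,c_2\in[0,1]$ and $c_1+c_2\ge c$. So the metrics $(1+t)^{-2}g_r$ belong to a fixed compact smooth family of metrics on $S^3$.

(a) The shape operator of a distance sphere about the origin is $\Sigma=Q^{-1}\partial_rQ=Q^{-1}(I+\Lambda\phi'E)$. Let $\mathcal R$ be the curvature tensor, and let $X,Y$ be orthonormal vectors tangent to the sphere. The Gauss, radial curvature and Codazzi equations [18] give

$$\sec(X,Y)\le\sec_{g_r}(X,Y)-\lambda_{\min}(\Sigma)^2,\qquad\sec(X,\partial_r)=-\Lambda^2\phi''\langle Q^{-1}EX,X\rangle,$$

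$$M:=|\langle\mathcal R(Y,X)X,\partial_r\rangle|\le2\|\nabla^{g_r}\Sigma\|_{g_r}.$$

For $0<t\le1$, write

$$\Sigma=\frac1rI+\frac{\Lambda\phi'+t\phi'-\phi}{r}\,Q^{-1}E.\tag{22}$$

Here $1\le r\le2$, and the coefficient of $Q^{-1}E$ lies between $\Lambda\phi'/2$ and $2\Lambda\phi'$. Smooth dependence on $\phi$ gives $\sec_{g_r}\le r^{-2}+C\phi\le r^{-2}+C\phi'$. Hence, for large $\Lambda$,

$$\sec(X,Y)\le-c\Lambda\phi',\qquad\sec(X,\partial_r)\le-c\Lambda^2\phi',\qquad M\le C\Lambda\phi'.$$

For $t\ge1$, the eigenvalues of $Q$ lie in $[ct,Ct]$, so $\Sigma\ge c\Lambda/t$. Rescaling to the compact family gives $\sec_{g_r}\le Ct^{-2}$ and $\|\nabla^{g_r}Q^{-1}\|_{g_r}\le Ct^{-2}$. Since

$$\Sigma=\frac{\Lambda\phi'}\phi I-\frac{\Lambda\phi'+t\phi'-\phi}{\phi}\,Q^{-1},$$

we obtain, for large $\Lambda$,

$$\sec(X,Y)\le-c\Lambda^2t^{-2},\qquad\sec(X,\partial_r)\le-c\Lambda^2t^{-4},\qquad M\le C\Lambda t^{-3}.$$

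In both ranges, $M^2\le\sec(X,Y)\sec(X,\partial_r)$ once $\Lambda$ is large. Every tangent two-plane has an orthonormal basis of the form $X$, $\cos\omega\,Y+\sin\omega\,\partial_r$. Its curvature is at most

$$\cos^2\omega\,\sec(X,Y)+\sin^2\omega\,\sec(X,\partial_r)+2|\sin\omega\cos\omega|\,M\le0.$$

The metric is complete because $r$ is proper and $1$-Lipschitz. This proves (a).

(b) The operator $\nabla F$ is the identity on $\partial_r$ and equals $r\Sigma$ on $\partial_r^\perp$. Formula (22) is valid for all $r>0$ and gives $r\Sigma\ge I$. Since $Q\ge rI$, we also have $r\Sigma\le(1+C\Lambda)I$. Integration along geodesics proves (b).

(c) The flow of $X$ preserves (21). Since $[\partial_r,X]=0$, we have $\nabla_{\partial_r}X=\Sigma X$, whose norm is $\|(I+\Lambda\phi'E)X\|_{g_0}$. The tangential block of $\nabla X$ is the intrinsic derivative of $X$ on $(S^3,g_r)$. Its operator norm is unchanged by rescaling $g_r$, so it is uniformly bounded. Since $\nabla X$ is skew-symmetric, (c) follows. $\square$

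*Proof of Theorem 5.1* We may assume that $\lambda=1$. The general case follows on dividing $A$, $B$ and $\bar\alpha$ by $\lambda$.

*Step 1: Data in $\mathbb R^2$.* Put $\varrho=(4-\nu^2)/(4+\nu^2)\in(3/5,1)$, choose $m\in(\varrho,1)$, and let

$$\mathbf b=(\nu/2,0)^T,\qquad\mathbf p=(1,1)^T,\qquad\mathbf q=(1,-m)^T,$$

$$H=(I-\mathbf b\mathbf b^T)(I+\mathbf b\mathbf b^T)^{-1}=\operatorname{diag}(\varrho,1).$$

With $\mathbf n=(1,-1)^T$, the matrix $E_0=\mathbf q\mathbf q^T/(1-m)+\mathbf n\mathbf n^T$ is positive definite and satisfies $E_0\mathbf p=\mathbf q$. We have

$$\mathbf q\cdot H(\mathbf p+t\mathbf q)=\varrho-m+t(\varrho+m^2),\qquad\mathbf p\cdot H(\mathbf p+t\mathbf q)=1+\varrho-t(m-\varrho).\tag{23}$$

Put $t_0=(m-\varrho)/(2\varrho+2m^2)\in(0,1)$. The first expression in (23) is negative at $t_0$ and positive at $1$. The second is positive on $[0,1]$.

*Step 2: The manifold and the fields.* Parametrize $S^3$ by $(\cos s\,e^{i\theta_1},\sin s\,e^{i\theta_2})$, and put $\tilde s=s-\pi/4$. For $0<s<\pi/2$, the fields

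$$\partial_s,\qquad f_1=\partial_{\theta_1}/\cos s,\qquad f_2=\partial_{\theta_2}/\sin s$$

form a $g_0$-orthonormal frame. We call $\operatorname{span}(f_1,f_2)$ the orbit plane.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and zero outside $[-3,3]$. For $0<\kappa<1/10$, put $E=\kappa I+E_1$. Here $E_1\partial_s=0$, and on the orbit plane $E_1$ has the matrix

$$\chi(\tilde s/\kappa)\big(E_0+\kappa^{-3/2}\tilde s^2I\big)$$

in the frame $f_1,f_2$. Then $E$ is smooth, positive definite and invariant under rotations in $\theta_1$ and $\theta_2$.

For $\zeta\in\mathbb R^2$, let $X_\zeta=\sqrt2(\zeta_1\partial_{\theta_1}+\zeta_2\partial_{\theta_2})$. Its coordinates in the frame $f_1,f_2$ are $D\zeta$, where $D=\sqrt2\operatorname{diag}(\cos s,\sin s)$. With $\xi=E_0^{-1}\mathbf b$, define

$$T=X_{\mathbf p},\qquad B=\Lambda^{-1}X_\xi,\qquad F=r\partial_r.$$

For each $\kappa$, choose $\Lambda\ge1/\kappa$ so large that Lemma 5.2 applies and $C_{X_\xi}/\Lambda\le\kappa$. In Steps 2 and 3, the symbols $o(1)$ and $O(1)$ refer to $\kappa\to0$ and are uniform in the point.

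On the support of $E_1$, we have $D=I+o(1)$ and $\kappa^{-3/2}\tilde s^2\le9\sqrt\kappa$. Hence $\max\|EX_\xi\|_{g_0}\le\|\mathbf b\|+o(1)$, and Lemma 5.2(c) gives $\|\nabla B\|\le\nu/2+o(1)$ on $\mathbb M$. Thus $B$ is $\nu$-Lipschitz for small $\kappa$. The field $T$ is also Lipschitz, and it vanishes only at the origin.

*Step 3: Signs on the boundary of a box.* Let

$$\Delta=\{t_0\le t\le1,\ |\tilde s|\le\kappa\},\qquad\Omega=\nabla B,\qquad Z=(I+\Omega)(I-\Omega)^{-1}T.$$

We identify the orbit plane isometrically with $\mathbb R^2$ by sending $Y$ to the coordinates of $QY$ in the frame $f_1,f_2$. Writing $Q$ also for its $2\times2$ block, $X_\zeta$ corresponds to $W\zeta$, where $W=QD$.

On $\Delta$, we have $r=1+o(1)$, $\phi=t+o(1)$, $\phi'=1+o(1)$ and $D=I+o(1)$. The orbit block of $E$ is $E_0+o(1)$. By Lemma 5.2(c), the following vectors lie in the orbit plane and satisfy

$$T=\mathbf p+t\mathbf q+o(1),\qquad\Lambda^{-1}\nabla_{\partial_r}T=\mathbf q+o(1),\qquad\Omega\,\partial_r=\mathbf b+o(1).\tag{24}$$

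The tangential block of $\Omega$ has norm at most $\kappa$. So, up to $o(1)$ in operator norm, $\Omega$ sends $\partial_r$ to $\mathbf b$, sends $\partial_s$ to zero, and sends an orbit vector $Y$ to $-(\mathbf b\cdot Y)\partial_r$. The square of this limiting operator is $-\mathbf b\mathbf b^T$ on the orbit plane. Since

$$(I+\Omega)(I-\Omega)^{-1}=(I+2\Omega+\Omega^2)(I-\Omega^2)^{-1},$$

the orbit component of $Z$ is

$$H(\mathbf p+t\mathbf q)+o(1).\tag{25}$$

The metric has no cross terms between $(r,s)$ and $(\theta_1,\theta_2)$, and its coefficients do not depend on $\theta_1,\theta_2$. By the Koszul formula, $\nabla_{\partial_s}T$ lies in the orbit plane and

$$\langle\nabla_{\partial_s}T,X_\zeta\rangle=\tfrac12\partial_s(W\mathbf p\cdot W\zeta).$$

Thus $\nabla_{\partial_s}T$ is the symmetric part of $(\partial_sW)W^{-1}$ applied to $W\mathbf p$. On the faces $\tilde s=\pm\kappa$, we have $(\partial_sW)W^{-1}=\pm2\kappa^{-1/2}\phi\,Q^{-1}+O(1)$. Therefore

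$$\tfrac12\sqrt\kappa\;\nabla_{\partial_s}T=\pm t\,\mathbf p+o(1)\quad\text{on }\tilde s=\pm\kappa.\tag{26}$$

The field $T$ commutes with $\partial_r$ and $\partial_s$, and $\|\partial_s\|$ is constant along its flow. Hence

$$\operatorname{Hess}r(T,Z)=\langle\nabla_{\partial_r}T,Z\rangle,\qquad\operatorname{Hess}s(T,Z)=\|\partial_s\|^{-2}\langle\nabla_{\partial_s}T,Z\rangle.$$

By (23)–(26), we can fix $\kappa$ so small that, on the four faces of $\Delta$,

$$\begin{aligned}&\operatorname{Hess}r(T,Z)<0\ \text{ on }t=t_0,&&\operatorname{Hess}r(T,Z)>0\ \text{ on }t=1,\\&\operatorname{Hess}s(T,Z)<0\ \text{ on }\tilde s=-\kappa,&&\operatorname{Hess}s(T,Z)>0\ \text{ on }\tilde s=\kappa.\end{aligned}\tag{27}$$

The manifold and the fields $T,B,F$ are now fixed.

*Step 4: Invariance of the box.* For $\varepsilon>0$, put $A=\varepsilon T-B$. Killing fields are monotone, because their covariant derivatives are skew-symmetric. A continuous monotone field defined on all of $\mathbb M$ is maximal monotone [1, Lemma 3.12]. Since $A+B=\varepsilon T$, the set $\mathbb S$ consists of the origin. This proves (a).

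Consider any step from $x\in\Delta$ with parameters $\lambda=1$ and $0\le\beta\le\varepsilon^3$. From now on, $O(\cdot)$ refers to $\varepsilon\to0$, uniformly over these steps. We have

$$u-v=\varepsilon T(y)+\beta P_{y,x}F(x),\qquad\|v\|\le\nu\|u\|.$$

Since $T$ is Lipschitz, $(1-\nu)\|u\|\le C\varepsilon(1+\|u\|)$. Hence $u$ and $v$ are $O(\varepsilon)$. Taylor's formula gives $v=\Omega(y)u+O(\varepsilon^2)$, and therefore

$$u-v=\varepsilon T(y)+O(\varepsilon^3),\qquad u+v=\varepsilon Z(y)+O(\varepsilon^2).$$

Let $h$ be either $r$ or $s$. It is smooth near $\Delta$ and satisfies $\langle\operatorname{grad}h,T\rangle=0$. Expanding $h$ at $y$, and then using $d(x,y)=O(\varepsilon)$, we obtain

$$\begin{aligned}h(x^+)-h(x)&=-\langle\operatorname{grad}h(y),u-v\rangle-\tfrac12\operatorname{Hess}h(u-v,u+v)+O(\varepsilon^3)\\&=-\tfrac12\varepsilon^2\operatorname{Hess}h(T,Z)\big|_x+O(\varepsilon^3).\end{aligned}\tag{28}$$

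By compactness, each inequality in (27) holds with a uniform margin in a fixed neighborhood of its face. For small $\varepsilon$, (28) shows that a step starting in this neighborhood moves the corresponding coordinate away from the face, towards the inside of $\Delta$. A step starting elsewhere in $\Delta$ cannot cross that face, because $d(x,x^+)=O(\varepsilon)$.

Thus $x^+$ satisfies all four inequalities defining $\Delta$. This proves (b) with $\bar\alpha=\varepsilon^3$. $\square$

## References

1. Ansari, Q.H.; Babu, F.; Uddin, M.: Regularization methods for hierarchical variational inequality problems on Hadamard manifolds. Arab. J. Math., published online 14 September 2022
2. Ansari, Q.H.; Babu, F.; Zeeshan, M.: Implicit and explicit viscosity methods for hierarchical variational inequalities on Hadamard manifolds. Fixed Point Theory **23**(2), 447–472 (2022)
3. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
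4. Boţ, R.I.; Chenchene, E.; Hulett, D.A.: Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181 (2026)
5. Chen, H.-F.: Stochastic Approximation and Its Applications. Kluwer, Dordrecht (2002)
6. Chung, K.L.: On a stochastic approximation method. Ann. Math. Statist. **25**, 463–483 (1954)
7. Criscitiello, C.; Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959 (2023)
8. Dvurechensky, P.; Marschner, M.; Shtern, S.; Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791 (2025)
9. Filali, D.; Dilshad, M.; Akram, M.; Babu, F.; Ahmad, I.: Viscosity method for hierarchical variational inequalities and variational inclusions on Hadamard manifolds. J. Inequal. Appl. **2021**, 66 (2021)
10. Hieu, D.V.; Anh, P.K.; Muu, L.D.; Strodiot, J.J.: Iterative regularization methods with new stepsize rules for solving variational inclusions. J. Appl. Math. Comput. **68**, 571–599 (2022)
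11. Hu, Z.; Wang, G.; Wang, X.; Wibisono, A.; Abernethy, J.; Tao, M.: Extragradient type methods for Riemannian variational inequality problems. AISTATS, PMLR **238** (2024)
12. Khammahawong, K.; Kumam, P.; Chaipunya, P.; Martínez-Moreno, J.: Tseng's methods for inclusion problems on Hadamard manifolds. Optimization (2021). doi:10.1080/02331934.2021.1940179
13. Kristály, A.; Li, C.; López, G.; Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? arXiv:1408.0591 (2014)
14. Li, C.; López, G.; Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. **79**, 663–683 (2009)
15. Li, C.; López, G.; Martín-Márquez, V.; Wang, J.-H.: Resolvents of set-valued monotone vector fields in Hadamard manifolds. Set-Valued Var. Anal. **19**, 361–383 (2011)
16. Louzeiro, M.S.; Serra, R.; Vieira, S.: Inexact proximal method on Hadamard manifolds. arXiv:2611.26873 (2026)
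17. Németh, S.Z.: Variational inequalities on Hadamard manifolds. Nonlinear Anal. **52**, 1491–1498 (2003)
18. Petersen, P.: Riemannian Geometry, 3rd edn. Springer, Cham (2016)
19. Solodov, M.V.: An explicit descent method for bilevel convex optimization. J. Convex Anal. **14**, 227–237 (2007)
20. Solodov, M.V.; Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
21. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
22. Zhang, P.; Zhang, J.; Sra, S.: Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. arXiv:2202.06950 (2022)
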